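# Speculating Across Dependent Segmented Scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MMV-RAM model of AI accelerators, a matrix unit of size $s$ computes one segmented scan of length $n$ in $O(\log_s n)$ steps. Running $L$ dependent scans in turn takes $O(L\log_s n)$ steps. We show that for a natural class of programs the latency of exact summation is paid only once. These programs work on polynomially bounded integers and take their segment boundaries from the input. Their stages are segmented sums, segmented scans cut off at a quota, and constant-depth vector maps that amplify errors by at most a factor $V$. We evaluate any such program exactly and deterministically in
$$O\left(L+\frac{L\log V+\log n}{\log(s\log n)}\right)$$
steps. For polylogarithmic $V$, a chain of $\log n/\log(s\log n)$ scans therefore takes as many steps as one scan, up to a constant factor. The result follows from a theorem that bounds the steps for any network of sums and vector operations by its depth and a condition number. The bound is optimal for polynomial-work algorithms with short words: the $\log n$ term unconditionally, and the other terms, for $\log^2 n\le V\le n$, when an element-wise instruction is a black box. Applications include deferred acceptance, median-split trees, networks of large sorters, and randomly perturbed threshold circuits.

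## 1 Introduction

AI accelerators pair a Matrix Multiplication Unit (MMU) with a Vector Unit (VCU). The TCU model [7] describes the first, and the Vector-RAM [4] describes the second. Sobczyk, Sorrentino and Zouzias [19] combined them in MMV-RAM, where one step is a product of an $n\times s$ and an $s\times s$ matrix, or an AC[0] vector instruction. Extending the scan of [25], they compute segmented scans and sums in $O(\log_s n)$ steps. With polynomial work, the VCU alone needs $\Omega(\log n/\log\log n)$ steps [14]. This is a provable speed-up for a single kernel.

Kernels are rarely used alone. Consider routing items to destinations of limited capacity. A segmented scan ranks the items that requested each destination, those beyond the capacity are rejected, and the rejected items try elsewhere. Each round needs exact counts that depend on the previous round. Does the latency of a scan, and with it the advantage of the MMU, recur in every round?

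The known general methods do not avoid this recurrence. Running the kernels in turn takes $O(L\log_s n)$ steps. On a CRCW PRAM it takes $O(L\log n/\log\log n)$ time [9], and the cost of one round cannot be improved [3]. Adding operands in order of arrival [13] gives a bound logarithmic in the number of paths through the computation, but $L$ scans can have $n^{\Omega(L)}$ paths.

The closest earlier results concern approximation. Cheng and Wang [6] proved that BPL is contained in logspace-uniform AC[1], by boosting the precision of approximate counts. Cheng, Huang and Wu [5] obtained high-precision multiplicative approximations of #SAC$^1$ functions in the same class. These results treat matrix powers and positive arithmetic circuits. Our stages are discontinuous, since one miscounted item changes who is accepted, and we require the exact result.

### 1.1 Contributions

The algorithms of [19] speculate inside one scan. We speculate across scans: every stage starts from a rough guess of its input, and corrections follow it down the pipeline.

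**Theorem 1.1 (Informal, see Thms. 4.2 and 5.2).** *Consider a program of $L$ stages on $n$ polynomially bounded integers, with segments given in the input. Each stage is a segmented sum, a segmented scan cut off at a quota, or an AC[0] map of gain at most $V$ (Problem 2.1). In MMV-RAM it can be evaluated exactly in*
$$O\left(L+\frac{L\log V+\log n}{\log(s\log n)}\right)\text{ steps.}$$
*Without the MMU, the same bound holds with $s=1$. For polynomial work and words of $(s\log n)^{O(1)}$ bits, the $\log n$ term is necessary. For $\log^2n\le V\le n$, the other terms are necessary if the maps may call a black-box element-wise function.*

Our contributions are the following.

1. **A general evaluation theorem.** A depth-$L$ network of sums and vector operations, with size $N$ and condition number $\kappa$, is evaluated exactly in $O(L+\log(N\kappa)/\log(s\log N))$ steps (Theorem 4.1). The condition number depends on the input, allows discontinuous gates, and need not be known.
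2. **A worst-case bound for scans.** Cutting a scan at a quota multiplies the condition number by only $O(\log n)$, although an entry can affect $n$ others. This gives Theorem 1.1. The work is near-linear when the vector maps have near-linear size and $s,L$ are polylogarithmic.
3. **When the MMU's advantage accumulates.** For polylogarithmic $V$ and $L\ge\log n/\log\log n$, the VCU alone needs only $O(L)$ steps. In the black-box setting, the MMU cannot improve this. For $V=n$, its speed-up recurs in every stage.

Several ingredients come from elsewhere. Releasing leading digits early is the idea of on-line arithmetic [22]. Estimating successive increments to different accuracies appears in multilevel Monte Carlo and Picard methods [12, 10] and in [6]. Cole's merge sort [8] pipelines successive refinements, and the stability of comparators was studied in [17]. What we add is a condition number under which such a scheme becomes exact on discontinuous computations, its bound for scans, and the matching lower bound.

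### 1.2 Notation

Logarithms are in base two. We write $[P]$ for the indicator of a statement $P$. For a size parameter $N$, put
$$r=\max\{s,\lceil\sqrt{\log N}\,\rceil\}.$$
Then $\log r=\Theta(\log(s\log N))$ and $\log N\le r^2$. Throughout, $\gamma>0$ is an arbitrary fixed constant. Hidden constants may depend on $\gamma$, on the depths of the given AC[0] circuits, and on the exponents of polynomial bounds. They do not depend on $s$, $L$ or $V$.

### 1.3 Outline

Section 2 defines the programs and recalls facts about circuits. Section 3 introduces networks and their condition number. Section 4 contains the algorithm and its applications, and Section 5 the lower bounds. Section 6 concludes.

## 2 Background and definitions

A flag vector divides a vector into contiguous segments. The segmented scan returns the prefix sums within each segment.

**Problem 2.1 (Scan program).** The state is a vector of $n$ integers, initially zero. On every valid input $x$, its entries stay at most $n^c$ in magnitude, for a constant $c$. Words have $B=\Theta(\log n)$ bits, enough to hold $n^{c+1}$. The task is to compute the state after $L$ stages of the following kinds.

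- **Vector map.** Set $\mathbf y\leftarrow F(x,\mathbf y)$, where $F$ is an AC[0] circuit of *gain* at most $V$. This means that for each $x$ there are numbers $K_{ij}\ge0$, with $\sum_iK_{ij}\le V$ for all $j$, such that all vectors of words satisfy
$$|F_i(x,\mathbf y)-F_i(x,\mathbf y')|\le\sum_jK_{ij}\,|y_j-y'_j|.$$
- **Segmented sum.** Replace the last entry of each segment by the sum of the segment.
- **Cut.** Each segment has the form $(q;w_1,\dots,w_m)$ with all $w_i\ge0$. Replace $w_i$ by
$$\max\{0,\min\{w_i,\;q-w_1-\dots-w_{i-1}\}\}.$$

The flags of every stage are part of $x$ or are fixed in advance.

A cut keeps the first $q$ units of a segment. For example, $(5;2,0,4,3)$ becomes $(5;2,0,3,0)$. It consists of a segmented scan of $(q,-w_1,-w_2,\dots)$ and an element-wise operation. The quota $q$ may have been computed by earlier stages. Entries in singleton segments are unaffected by sums and cuts.

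Element-wise saturating addition, minimum, maximum, comparison and Boolean operations all have constant gain. So does a permutation specified by $x$. Copying an entry to $V$ places has gain $V$.

### 2.1 Circuits

Unless stated otherwise, circuits have $\neg$ gates and unbounded fan-in $\wedge,\vee$ gates, and size counts wires. We use three known results.

**Fact 2.2** ([24, Chapter 1]). *Uniform AC[0] circuits can add $O(\log M)$ integers of $M$ bits each.*

**Fact 2.3** ([2, 23]). *Uniform AC[0] circuits can distinguish strings with at least a $2/3$ fraction of ones from strings with at most a $1/3$ fraction.*

**Fact 2.4** ([16]). *If a $\pm1$-valued function $f$ has a circuit of depth $d$ and size $M$, then $\sum_{|S|>t}\hat f(S)^2\le 2M\,2^{-t^{1/d}/20}$ for every integer $t\ge1$.*

## 3 Networks in the MMV-RAM model

### 3.1 Work/depth cost model

We use the model of [19]. A step is a scalar instruction, an MMU call, or a vector instruction from a fixed set of uniform AC[0] families. The work of a vector instruction is its circuit size. The work of an MMU call is linear in the number of rows. We assume that the cost per row is polynomial in $s$ and the word length, as it is for the schoolbook circuit.

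An *$r$-circuit* is a circuit that may also contain *counting gates*, which output in binary the number of ones among at most $r$ inputs.

**Lemma 3.1.** *An $r$-circuit of depth $D$ and size $S$ can be evaluated in $O(D)$ steps with $DS\,s^{O(1)}N^{o(1)}$ work. If $r=\lceil\sqrt{\log N}\,\rceil$, the MMU is not needed.*

*Proof.* Store the output of every gate, and update all gates $D$ times. In one update, a vector instruction evaluates the Boolean gates. It also writes the inputs of each counting gate as a zero-padded row of length $s$. If $r=s$, one multiplication by the upper-triangular all-ones matrix puts all the counts in the last column. If $r=\lceil\sqrt{\log N}\,\rceil$, replace each counting gate by DNFs of size $2^{O(r)}=N^{o(1)}$ instead. ∎

Our constructions are logspace-uniform whenever the given program or network is, so the vector instruction above is admissible.

The next lemma says that an estimate gains $\Omega(\log r)$ bits of accuracy per step, however many terms the sum has. It is proved in Appendix A.1 by standard hashing (cf. [20, 6]).

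**Lemma 3.2.** *Let $w_1,\dots,w_m$ be signed $B$-bit integers, with $m\le N$.*

1. *Their sum has an $r$-circuit of depth $O(1+\log_rm)$ and size $m(rB)^{O(1)}$.*
2. *For each integer $a\ge1$ there is an $r$-circuit $\mathsf{EST}_a$, of depth $O(a)$ and size $m^{1+\gamma}(rB)^{O(1)}$, whose integer output satisfies*
$$\Big|\mathsf{EST}_a(\mathbf w)-\sum_iw_i\Big|\le r^{-a}\sum_i|w_i|.$$

### 3.2 The condition number of a network

A *network* is a sequence of $L$ layers of gates, each gate holding a signed $B$-bit integer. There are two kinds of layer.

- In a *sum layer*, each gate adds any number of gates from earlier layers.
- A *vector layer* is one AC[0] circuit that reads the input $x$ and the earlier layers. Its gate $v$ computes a function $f_v(x,\mathbf y)$, defined for all word values $\mathbf y$ of the earlier gates.

The size $N$ counts all gates and wires. Let $\ell(v)\in\{1,\dots,L\}$ be the layer of $v$, and let $z_v$ be its true value on $x$. We assume that true values do not overflow.

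**Definition 3.3.** A *gauge* at $x$ assigns a number $\kappa_v\ge|z_v|$ to each gate, subject to two conditions.

1. For a sum gate, $\kappa_v\ge\sum_u\kappa_u$, where $u$ ranges over its operands.
2. For a vector gate and every $\theta>0$: if $|y_u-z_u|\le\theta\kappa_u$ for all earlier gates $u$, then $|f_v(x,\mathbf y)-z_v|\le\theta\kappa_v$.

The *condition number* $\kappa(x)$ is the infimum of $\max\{1,\max_v\kappa_v\}$ over all gauges.

Gauges always exist, since they can be chosen layer by layer. The definition resembles a running error bound in numerical analysis, but it needs no continuity. Suppose that $v$ computes $[y_u\ge\tau]$ for an integer $\tau$, and let $\mu=|z_u-\tau+\frac12|$. The output can be wrong only if $\theta\kappa_u\ge\mu$, and then it is wrong by one. Hence we may take
$$\kappa_v=1+\kappa_u/\mu. \tag{1}$$

## 4 Speculative evaluation in MMV-RAM

Each gate produces a sequence of guesses $y_v^{(1)},y_v^{(2)},\dots$ for its value. A sum gate cannot wait for an exact total of its current operands. It therefore adds an exact total of old guesses to estimates of the changes since then. Older changes are larger, but there has also been more time to estimate them.

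Let $A=\lceil\log_rN\rceil$.

> **Algorithm 4.1:** SPECULATE$(x,t)$
>
> 1. Set $y_v^{(j)}=0$ for all $v$ and all $j\le0$.
> 2. For all $v$ and $1\le j\le t$, as soon as the operands are available:
>    - If $v$ is a vector gate, set $y_v^{(j)}=f_v(x,\mathbf y^{(j)})$.
>    - If $v$ is a sum gate with operands $u$, set
> $$y_v^{(j)}=\sum_uy_u^{(j-A)}+\sum_{a=0}^{A-1}\mathsf{EST}_{2a+3}\Big(\big(y_u^{(j-a)}-y_u^{(j-a-1)}\big)_u\Big),$$
> clipped to the $B$-bit range.
> 3. Return $\mathbf y^{(t)}$.

**Theorem 4.1 (Networks).** *For a network with $L$ layers, size $N$ and word length $B$, there is a deterministic MMV-RAM algorithm that computes all true values on any input $x$ in*
$$T=O\left(L+\frac{\log(N\kappa(x))}{\log(s\log N)}\right)\text{ steps, and }N^{1+\gamma}(sB)^{O(1)}T^2\text{ work.}$$
*It needs no knowledge of $\kappa(x)$, and it uses the vector layers only as black boxes. Without the MMU, the same bounds hold with $s=1$.*

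*Proof.* **Accuracy.** Fix a gauge. We show by induction on $\ell(v)$ that for all $j\le t$,
$$|y_v^{(j)}-z_v|\le2^{\ell(v)}r^{-j}\kappa_v. \tag{2}$$
For $j\le0$ this follows from $\kappa_v\ge|z_v|$. For a vector gate it follows from Definition 3.3 with $\theta=2^{\ell(v)-1}r^{-j}$.

Let $v$ be a sum gate, and put $\Phi=2^{\ell(v)-1}\kappa_v$. The induction hypothesis gives $\sum_u|y_u^{(i)}-z_u|\le\Phi r^{-i}$ for every $i\le t$. Therefore
$$\sum_u\big|y_u^{(j-a)}-y_u^{(j-a-1)}\big|\le2\Phi\,r^{a+1-j}.$$
If all the estimates were exact, the formula for $y_v^{(j)}$ would telescope to $\sum_uy_u^{(j)}$, which is within $\Phi r^{-j}$ of $z_v$. By Lemma 3.2, the estimates add an error of at most
$$\sum_{a\ge0}r^{-2a-3}\cdot2\Phi\,r^{a+1-j}=\frac{2\Phi r^{-j}}{r(r-1)}\le\Phi r^{-j}.$$
Clipping cannot increase the error, because $z_v$ is in range. This proves (2). All values are integers, so $\mathbf y^{(t)}=\mathbf z$ once $r^t>2^L\kappa(x)$.

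**Depth.** View SPECULATE as an $r$-circuit. By Lemma 3.2, there is a constant $C$ with these properties:

- the differences and the estimate of index $a$ take depth at most $C(a+1)$;
- the exact sum takes depth at most $CA$;
- a vector layer takes depth at most $C$;
- adding the $A+1=O(r^2)$ terms and clipping takes depth at most $C$.

We claim that $y_v^{(j)}$, for $j\ge1$, is available at depth $C(j+2\ell(v))$. For vector gates this is immediate by induction.

For a sum gate in layer $\ell$, omit the terms whose operands all have superscripts at most zero, since these terms vanish. The operands of estimate $a$ are available at depth $C(j-a+2\ell-2)$. The estimate is therefore available at depth $C(j+2\ell-1)$, *independently of $a$*. The exact sum is available at depth $C(j-A+2\ell-2)+CA$. The final addition completes the claim.

The whole circuit thus has depth $O(t+L)$. Its size is $tN^{1+\gamma}(rB)^{O(1)}$.

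**Termination.** Run SPECULATE with $t=t_0,2t_0,4t_0,\dots$, where $t_0=L+A$. After each run, check in parallel that every returned value equals the exact result of its gate on the returned operands. The check has depth $O(A)$, and by induction on the layers it passes exactly when $\mathbf y^{(t)}=\mathbf z$.

It passes for some $t=O(L+\log_r(N\kappa(x)))$, and the costs of the runs grow geometrically. Lemma 3.1 gives the stated bounds, after decreasing $\gamma$ to absorb factors $N^{o(1)}$. Without the MMU, take $r=\lceil\sqrt{\log N}\,\rceil$. ∎

### 4.1 Dependent segmented scans

It remains to bound the condition number of a scan program. An error in one entry shifts every later prefix sum of its segment. A cut, however, only reacts to prefix sums near the quota, and few of them can be near it.

**Theorem 4.2 (Scan programs).** *Consider a scan program with $L$ stages and gain $V\ge1$, whose vector maps have size at most $W\ge n$. Suppose that $L,V,W\le n^{O(1)}$. It can be evaluated exactly and deterministically in*
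$$O\left(L+\frac{L\log V+\log n}{\log(s\log n)}\right)\text{ steps, and }W^{1+\gamma}(sL)^{O(1)}\text{ work.}$$
*Without the MMU, the same bounds hold with $s=1$.*

*Proof.* Appendix A.2 gives a network for segmented scan with $O(1)$ layers and size $n^{1+O(\gamma)}$. In it, the gauge of an output is the sum of the gauges of the entries that it adds. No internal gauge exceeds the total gauge of the entries. With this construction, the program becomes a network with $O(L)$ layers and size $N\le LW^{1+O(\gamma)}$.

We define a gauge stage by stage. Let $\Gamma$ and $\Gamma'$ be the totals of the gauges of the state before and after a stage. Initially $\Gamma=0$.

**Vector map.** Take $\kappa'_i=|z'_i|+\sum_jK_{ij}\kappa_j$, where $z'_i$ is the true output. Then $\Gamma'\le n^{c+1}+V\Gamma$.

**Segmented sum.** The last entry receives the total gauge of its segment, and the other entries keep theirs. So $\Gamma'\le2\Gamma$.

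**Cut.** Fix a segment $(q;w_1,\dots,w_m)$ of true values. Let $\kappa_i$ be the gauge of $w_i$, and let $G$ be the total gauge of the segment, including the quota. Put $P_i=w_1+\dots+w_{i-1}$ and $\rho_i=q-P_i$. The scan supplies $\rho_i$ with gauge at most $G$. Let $d_i$ be the distance from $q$ to the interval $[P_i,P_i+w_i]$.

Suppose that the output gate receives $w'$ and $\rho'$, with $|w'-w_i|\le\theta\kappa_i$ and $|\rho'-\rho_i|\le\theta G$. Replacing $w'$ by $w_i$ changes its result by at most $\theta\kappa_i$.

The function $\rho\mapsto\max\{0,\min\{w_i,\rho\}\}$ is 1-Lipschitz and takes values in $[0,w_i]$. It is constant on either side of that interval, and $\rho_i$ lies at distance $d_i$ from it. Replacing $\rho'$ by $\rho_i$ therefore changes the result by at most
$$\min\{w_i,\max\{0,\theta G-d_i\}\}\le\theta G\,\frac{w_i}{w_i+d_i}.$$
We read the fraction as zero when $w_i=0$. The inequality is clear if $\theta G\le d_i$ or $\theta G\ge w_i+d_i$. Between these two points both sides are linear in $\theta$, so it holds there too. We may thus take
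$$\kappa'_i=\kappa_i+G\,\frac{w_i}{w_i+d_i},$$
which is also at least the true output.

We now sum these fractions. At most one interval contains $q$ in its interior, and it contributes one. For each other interval,
$$\frac{w_i}{w_i+d_i}\le\sum_{p=d_i+1}^{d_i+w_i}\frac1p.$$
The intervals to the right of $q$ give disjoint ranges of $p$, and so do the intervals to the left. Each side uses at most $n^{c+1}$ values of $p$. Hence
$$\sum_i\frac{w_i}{w_i+d_i}\le1+2\,(1+\ln n^{c+1})=O(\log n).$$
Summing over the segments gives $\Gamma'=O(\log n)\,\Gamma$.

In all three cases, $\Gamma'\le n^{c+1}+(V+O(\log n))\Gamma$. It follows that on every valid input,
$$\kappa(x)\le Ln^{c+1}\big(V+O(\log n)\big)^L.$$
Apply Theorem 4.1, noting that $L\log\log n/\log(s\log n)\le L$, and rescale $\gamma$. ∎

By [21], the vector-only bound also holds on a CRCW PRAM with polynomially many processors. For polylogarithmic $V$, the time is $O(L+\log n/\log\log n)$.

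### 4.2 Applications

Table 4.1 summarizes the applications, with $\lambda=\lceil\log n/\log(s\log n)\rceil$. All results are exact and use polynomial work. Keys have $O(\log n)$ bits, and $L\le n^{O(1)}$.

| Problem | Stage by stage | This work | Proof |
|---|---|---|---|
| $L$ rounds of deferred acceptance, $n$ applications | $O(L\lambda)$ | $O(L+\lambda)$ | Cor. 4.3 |
| $L\le\log n$ levels of median splits, $n$ points | $O(L\lambda)$ | $O(L+\lambda)$ | Cor. 4.3 |
| $L$ layers of sorters of any arity, $n$ keys | $O(L\lambda)$ | $O(L+\lambda)$ | Cor. 4.3 |
| Depth-$L$ threshold circuit, $n$ wires, polynomial weights, random perturbation of relative size $1/\mathrm{polylog}\,n$ | $O(L\lambda)$ | $O(L+\lambda)$ with probability $1-1/n$ | Cor. 4.4 |

*Table 4.1: Step complexity. Without the MMU, $\lambda=\lceil\log n/\log\log n\rceil$.*

#### 4.2.1 Capacities, medians and sorting

In a round of deferred acceptance [11], each applicant proposes to its best destination that has not rejected it. Each destination then rejects the proposals that exceed its capacity, in order of priority.

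In a median-split tree, each cell is halved according to an order on the points that the input specifies for that cell. A sorter network alternates fixed permutations with sorting inside fixed segments.

**Corollary 4.3.** *The first three problems of Table 4.1 can be solved in $O(L+\lambda)$ steps with polynomial work.*

*Proof.* Compute the orders specified by the input once, by counting comparisons. This takes $O(\lambda)$ steps by Lemma 3.2. Append the ranks to the input. Rearranging a vector by one of these orders is then a vector map of gain one. We express each round by $O(1)$ stages of constant gain and apply Theorem 4.2.

For deferred acceptance, keep one bit per application, equal to one until the application is rejected. Copy these bits, group them by applicant in order of preference, and cut with quota one. This gives the proposals. Group a copy of the proposals by destination in order of priority, and cut at the capacities. Finally, clear the bits of the proposals that did not survive.

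For median splits, give each current cell a segment of $n$ membership bits, listed in the order of that cell. A cut at half the size of the cell gives one child, and subtraction gives the other. The state has length $O(n^2)$.

To sort a segment of bits, compute its sum $q$ and cut an all-ones segment at $q$. For general keys, run $n$ copies of the network in parallel, one for each input key $\tau$, on the bits $[\text{key}\ge\tau]$. The key at an output position is the largest $\tau$ whose copy has a one there. ∎

#### 4.2.2 Perturbed threshold circuits

Theorem 4.1 also applies outside scan programs. Consider a threshold circuit with $n$ wires, depth $L$, and integer weights and thresholds of magnitude $n^{O(1)}$. Fix $0<\sigma\le1$. We perturb each gate $v$ so that it computes
$$\Big[\sum_uw_{uv}y_u+\xi_v\ge\tau_v\Big].$$
The $\xi_v$ are independent, and $\xi_v$ is uniform on $\{1,\dots,m_v\}$, where $m_v=\lceil\sigma\sum_u|w_{uv}|\rceil\ge1$.

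**Corollary 4.4.** *Given the input and the perturbations, a deterministic algorithm computes all gates of the perturbed circuit exactly. For every fixed input, with probability at least $1-1/n$ over the perturbations, it uses polynomial work and*
$$O\left(L+\frac{L\log(1/\sigma)+\log n}{\log(s\log n)}\right)\text{ steps.}$$

*Proof.* Represent a gate by vector gates $w_{uv}[y_u\ge1]$, a sum, and a comparison. Give the input bits gauge one. The sum has gauge $G_v=\sum_u|w_{uv}|\kappa_u$. By (1), the comparison has gauge $\kappa_v=1+G_v/\mu_v$, where $\mu_v$ is its true margin.

Condition on the perturbations of the earlier layers. This fixes $G_v$ and the true sum. As $\xi_v$ varies, $\mu_v$ takes each of the values $\frac12,\frac32,\dots$ at most twice. Hence $\mathbb E[1/\mu_v]\le4(1+\ln m_v)/m_v$, and so
$$\mathbb E\,\kappa_v\le1+O(\sigma^{-1}\log n)\max_u\mathbb E\,\kappa_u.$$
By induction, every gauge has expectation at most $n^{O(1)}O(\sigma^{-1}\log n)^L$. Markov's inequality and a union bound give a bound of the same form on $\kappa(x)$, with probability at least $1-1/n$. Apply Theorem 4.1. ∎

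In particular, under inverse-polylogarithmic perturbations, a logarithmic-depth threshold circuit with polynomial weights is evaluated exactly, with high probability, in $O(\log n)$ vector steps.

## 5 Lower bounds

In this section $s\le n$, and $r$ is defined with $N=n$. We consider *standard* algorithms: those with polynomial work, polynomially many memory addresses, and words of $r^{O(1)}$ bits. They include the algorithms of Theorem 4.2. Put $k=\lceil\log^2n\rceil$, so that $k=O(r^4)$.

Call a Boolean gate *small* if it has a DNF of size $2^{r^{O(1)}}$. An output bit of the MMU depends on $2s$ words, so it is a small gate. The same holds for scalar operations and for $\wedge,\vee$ gates of polynomial fan-in. Addressing and instruction selection are constant-depth multiplexers. A standard algorithm with $T$ steps therefore gives a circuit of small gates with depth $O(T)$ and size $Tn^{O(1)}$.

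The next lemma is a direct consequence of Fact 2.4. Kumar [15] gives sharper bounds for constant depth.

**Lemma 5.1.** *There is a constant $\beta>0$, depending only on the exponents above, with the following property for large $n$. A polynomial-size circuit of small gates with depth $1\le D\le\beta\log m/\log r$ has correlation at most $2^{-k}$ with every parity of at least $m$ variables.*

*Proof.* Expand the gates into DNFs. The result has depth $d=O(D)$ and size $M=2^{r^{O(1)}}$. By Fact 2.4, the squared correlation is at most $2M\,2^{-(m-1)^{1/d}/20}$. We have $(m-1)^{1/d}\ge r^{\Omega(1/\beta)}$ and $\log(2M)+2k\le r^{O(1)}$. Choose $\beta$ small enough. ∎

A *black-box instruction* applies an unknown function $H$, from strings of $O(k)$ bits to one bit, to all entries of a vector in one step. Theorem 4.2 remains valid when the vector maps use such an instruction, because Algorithm 4.1 only calls copies of those maps.

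**Theorem 5.2.** *For standard algorithms and large $n$, the following hold.*

1. *Some scan program with $O(1)$ stages and gain one requires $\Omega(\log n/\log(s\log n))$ steps.*
2. *Let $2\le L\le n$ and $k\le V\le n$. Some scan program with $L$ stages and gain at most $V$, whose vector maps call a black box $H$, has the following property. Every algorithm that evaluates it for all $H$ requires*
$$\Omega\left(L+\frac{L\log V}{\log(s\log n)}\right)\text{ steps.}$$

*Both statements hold with $s=1$ for algorithms without the MMU.*

*Proof.* For the first statement, load $n$ input bits and add them. The lowest bit of the result is their parity, so Lemma 5.1 applies.

For the second we use a chain of secret keys, as in relativized depth lower bounds [1]. Let $m=\lfloor V/k\rfloor$ and $J=\lfloor L/2\rfloor$. Define keys $\mathbf a_0,\dots,\mathbf a_J\in\{0,1\}^k$ by $\mathbf a_0=\mathbf 0$ and
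$$\mathbf a_\ell(b)=\bigoplus_{i=1}^mH(\ell,\mathbf a_{\ell-1},b,i),\qquad b=1,\dots,k.$$

The program uses $k$ segments of length $m$ and spends two stages on each key. The first stage reads the current key from the lowest bits of the last entries of the segments. It then writes the $mk$ values of $H$ into the segments. This is a vector map of gain at most $mk\le V$. The second stage is a segmented sum.

Take a circuit for an algorithm that evaluates this program. We may assume that it has polynomial size. Append one gate that queries $H$ at $(J+1,\mathbf a,1,1)$, where $\mathbf a$ is the final key reported by the circuit. Choose $H$ uniformly at random, and set
$$D=\max\{1,\lfloor\beta\log m/\log r\rfloor\}.$$

Let $E_\ell$ be the event that no gate of depth at most $(\ell-1)D$ makes a query beginning with $(\ell,\mathbf a_{\ell-1})$. The event $E_1$ always holds. We bound the probability that $E_\ell$ holds and $E_{\ell+1}$ fails.

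The key $\mathbf a_{\ell-1}$ depends only on entries of $H$ whose first argument is less than $\ell$. Fix all entries except the block $X=H(\ell,\mathbf a_{\ell-1},\cdot,\cdot)$, which remains uniform. Modify the circuit so that gates of depth at most $(\ell-1)D$ see zeros in place of $X$. On the event $E_\ell$, this changes no value. After the modification, these gates are constants.

Each deeper black-box gate is now a small gate in its query bits and $X$: its DNF has at most one term per query string. Consider a black-box gate of depth at most $\ell D$. The key field $g(X)$ of its query is computed from $X$ by small gates in depth at most $D-1$. Fourier expansion of equality gives
$$\Pr[g(X)=\mathbf a_\ell]=2^{-k}\sum_{I\subseteq\{1,\dots,k\}}\mathbb E\Big[(-1)^{\sum_{b\in I}(g_b(X)+\mathbf a_\ell(b))}\Big].$$

For nonempty $I$, the XOR of the bits $\mathbf a_\ell(b)$ is a parity of at least $m$ variables of $X$. If $D=1$, then $g$ is constant and the expectation is zero. Otherwise, the XOR of the bits $g_b$ needs one more small gate, and Lemma 5.1 bounds the expectation by $2^{-k}$. In either case, $\Pr[g(X)=\mathbf a_\ell]\le2^{1-k}$.

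A union bound over the gates and over $\ell$ shows that $E_{J+1}$ holds with probability $1-o(1)$. By correctness, the appended gate always makes a query beginning with $(J+1,\mathbf a_J)$. Its depth must therefore exceed $JD$. Since $\log V\le\log m+O(\log r)$, the bound follows. ∎

Together, the two statements match every term of Theorem 4.2. When $L\log(Vs\log n)=O(\log n)$, the first statement alone proves optimality, with no black box. Removing the black box for all parameters would be a major step: for $s=n^{\Omega(1)}$ and growing $L$, it would give a polynomial-time problem outside TC[0].

## 6 Conclusion & future work

We showed that dependent scans need not each pay the latency of exact summation. Beyond a constant number of steps per stage, it suffices to pay for the logarithm of a condition number. For programs built from segmented sums, cuts and maps of gain $V$, this gives a bound that is tight in the black-box setting. It also identifies when the step advantage of a matrix unit accumulates over a program.

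Two limitations remain. Theorem 4.2 takes segment boundaries from the input. Networks with computed boundaries fall under Theorem 4.1, but their condition number may be large. The algorithm also uses specialized AC[0] instructions with large constants, and we make no claim about its speed on current hardware. It is open whether the factor $W^\gamma$ in the deterministic work bound can be removed at the same step complexity.

## References

1. K. Aehlig, S. Cook, P. Nguyen. Relativizing small complexity classes and their theories. CSL, 2007.
2. M. Ajtai. Approximate counting with uniform constant-depth circuits. In *Advances in Computational Complexity Theory*, DIMACS 13, 1993.
3. P. Beame, J. Håstad. Optimal bounds for decision problems on the CRCW PRAM. *J. ACM*, 1989.
4. G. Blelloch. *Vector Models for Data-Parallel Computing*. MIT Press, 1990.
5. K. Cheng, S. Huang, R. Wu. High precision multiplicative-error approximation of #SAC¹ functions in logspace uniform AC¹. arXiv:2610.25623, 2026.
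6. K. Cheng, Y. Wang. BPL ⊆ L-AC¹. CCC, 2024.
7. R. Chowdhury, F. Silvestri, F. Vella. A computational model for tensor core units. SPAA, 2020.
8. R. Cole. Parallel merge sort. *SIAM J. Comput.*, 1988.
9. R. Cole, U. Vishkin. Faster optimal parallel prefix sums and list ranking. *Inf. Comput.*, 1989.
10. W. E, M. Hutzenthaler, A. Jentzen, T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ. Equ. Appl.*, 2021.
11. D. Gale, L. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.
12. M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
13. M. Golumbic. Combinatorial merging. *IEEE Trans. Comput.*, 1976.
14. J. Håstad. Almost optimal lower bounds for small depth circuits. STOC, 1986.
15. V. M. Kumar. Tight correlation bounds for circuits between AC0 and TC0. CCC, 2023.
16. N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.
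17. E. Mayr, A. Subramanian. The complexity of circuit value and network stability. *JCSS*, 1992.
18. J. L. Carter, M. Wegman. Universal classes of hash functions. *JCSS*, 1979.
19. A. Sobczyk, G. Sorrentino, A. Zouzias. Segmented operations using matrix multiplications. arXiv:2506.23906, 2025.
20. L. Stockmeyer. The complexity of approximate counting. STOC, 1983.
21. L. Stockmeyer, U. Vishkin. Simulation of parallel random access machines by circuits. *SIAM J. Comput.*, 1984.
22. K. Trivedi, M. Ercegovac. On-line algorithms for division and multiplication. *IEEE Trans. Comput.*, 1977.
23. E. Viola. On approximate majority and probabilistic time. *Comput. Complexity*, 2009.
24. H. Vollmer. *Introduction to Circuit Complexity*. Springer, 1999.
25. A. Zouzias, W. McColl. A parallel scan algorithm in the tensor core unit model. Euro-Par, 2023.

## A Appendix

### A.1 Exact and approximate sums

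*Proof of Lemma 3.2.* It suffices to treat nonnegative integers, since the positive and negative terms can be summed separately and subtracted. Intermediate values have $B+O(\log N)\le(rB)^{O(1)}$ bits.

**Exact sums.** To add $r$ integers, count the ones in each bit position. Regrouping the digits of these counts gives $O(\log r)$ integers with the same total. Fact 2.2 adds them in constant depth. An $r$-ary tree of these circuits proves part 1.

**Estimating a number of ones.** Let $0<\delta\le1/2$, and suppose that $p$ of $m$ given bits are one. We estimate $p$ within relative error $2\delta$, in depth $O(1+\log_r(1/\delta))$ and size $(mr)^{O(1)}$. If $\delta\le1/m$, use the exact sum.

Otherwise, for each $u\in\{1,\dots,m\}$ we build a test that accepts if $p\ge u$ and rejects if $p\le(1-\delta)u$. The largest accepted $u$, or zero if there is none, lies in $[p,(1+2\delta)p]$.

Let $R$ be the least power of two that is at least $16u/\delta$. Put
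$$Q=\min\{R,\lceil2^{12}/\delta^3\rceil\},\qquad\mu=uQ/R.$$
Hash the $m$ positions into $R$ cells, using a function from a pairwise independent family of polynomial size (cf. [18]). Let $Y$ be the number of ones in the first $Q$ cells. Let $Z$ be the number of these cells that contain a one. The hash function votes to accept if $Z\ge(1-\delta/2)\mu$.

For a fixed hash function, $Z$ is a sum of $Q$ OR gates. By part 1, its vote is computed in depth $O(1+\log_r(1/\delta))$.

Since $Z$ is monotone in the bits, it is enough to analyze $p\le u$. If $Q=R$, then $Y=p$ always. Otherwise $\mu\ge128/\delta^2$ and $\operatorname{Var}Y\le\mu$. In both cases, by Chebyshev's inequality,
$$\Pr\big[\,|Y-pQ/R|\ge\delta\mu/4\,\big]\le1/8.$$

The difference $Y-Z$ is at most the number of pairs of ones that collide in the first $Q$ cells. Its expectation is at most $u^2Q/(2R^2)\le\delta\mu/32$. By Markov's inequality, $Y-Z\ge\delta\mu/4$ with probability at most $1/8$.

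If $p=u$, at least $3/4$ of the hash functions therefore accept. If $p\le(1-\delta)u$, at most $1/8$ accept, because $Z\le Y$. Compute all the votes in parallel and apply Fact 2.3. This gives the test.

**Estimating a sum of integers.** Estimate the number of ones in each of the $B$ bit positions. Each estimate has $O(\log N)$ digits, so their weighted total can be regrouped as a sum of $O(\log N)=O(r^2)$ integers. Part 1 adds these in constant depth. The relative error is still at most $2\delta$. The size is $m^{b}(rB)^{O(1)}$, for an absolute constant $b\ge1$.

**Reducing the size.** Arrange these estimators in a tree of fan-in $\lceil m^{\gamma/b}\rceil$ and height at most $h=\lceil b/\gamma\rceil$. Use $\delta=r^{-a}/(4h)$ at every node. All terms are nonnegative, so the total relative error is at most $(1+2\delta)^h-1\le r^{-a}$. The depth is $O(a)$, and the size is $m^{1+\gamma}(rB)^{O(1)}$. ∎

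### A.2 A network for segmented scan

We need a scan that adds each entry at most once and never subtracts prefix sums. Such a subtraction would carry gauges from one segment into the others.

Build a tree of arity $g=\lceil n^\gamma\rceil$ and height $h\le\lceil1/\gamma\rceil$ over the positions. Its nodes are intervals. A flag marks the first position of a segment. For each node $I$, compute
$$T_I=\sum_{j\in I}y_j\cdot[\text{no flag lies in }(j,\max I]\,].$$
The positions up to $i$ are a disjoint union of at most $gh$ nodes. Summing over those nodes, compute
$$S_i=\sum_IT_I\cdot[\text{no flag lies in }(\max I,i]\,].$$
An entry $y_j$ with $j\le i$ contributes once if no flag lies in $(j,i]$, and otherwise it does not contribute. So $S_i$ is the segmented scan.

The network has two masking layers and two sum layers, with $O(ngh)$ masks. Compute the OR of the flags in each node once. Each mask bit is then a NOR of $O(gh)$ such values. The total size is $n^{1+O(\gamma)}$.

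The masks depend only on the input $x$. Give a masking gate the gauge of its operand if it passes the value, and gauge zero otherwise. Give a sum gate the sum of the gauges of its operands. These choices satisfy Definition 3.3. Every gate then has the total gauge of the distinct entries that it adds, as required in Theorem 4.2.
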